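\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ql}{\underline{q}}
\newcommand{\qu}{\overline{q}}
\newcommand{\eps}{\varepsilon}

\title{The Number of Boxes Needed for Solving\\ Polynomial Constraints\\ with Approximate Quantifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ratschan's approximate quantifiers compare the volume of a solution set with a threshold that may be chosen from an interval. We determine what narrow intervals cost a solver that knows the atomic constraints only through boxes on which they are true or false. Consider prenex polynomial sentences over $[0,1]^n$ with independently chosen thresholds, where $n$ and the number of atoms are fixed. For degree $d$ and intervals of widths $\Delta_1,\dots,\Delta_n$, outermost first, $O(d^n\prod_i\Delta_i^{-(i-1)})$ boxes suffice. Sentences with $n+1$ atoms attain this bound for all sufficiently narrow intervals that start in $[0,1/2]$. For equal widths $\Delta$ the exponent of $1/\Delta$ is thus $n(n-1)/2$, half of what Ratschan's convergence theorem yields. If the atoms are regular and the boxes must be verified by inclusion functions of order $r$, the worst-case exponent is $\sum_{j=1}^{n-1}\max(j,n/r)$. If arbitrary convex sets may replace boxes, it is $n(n-1)/4$.
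\end{abstract}

\section{Introduction}

Exact quantifier elimination over the reals is doubly exponential~\cite{DH}, which makes numerical methods attractive. Such methods cover most of the domain by boxes on which the atomic constraints are known to be true or false. A classical quantifier may depend on the remainder, however small it is. Ratschan~\cite{R04} therefore introduced approximate quantifiers $\exists_{[\ql,\qu]}$, which ask whether the volume of a solution set exceeds a threshold that the solver may pick from the \emph{annotation} $[\ql,\qu]$. He proved that such a quantifier enlarges the volume of the undetermined set by a factor of at most $1/(\qu-\ql)$. His paper ends by asking how wide annotations should be, given that narrow ones slow down the solver.

In this paper we determine this cost, measured by the number of boxes. We treat prenex polynomial constraints over $[0,1]^n$ whose thresholds are chosen independently, with $n$ and the number of atoms fixed.

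Take a sentence whose annotations all have width $\Delta$. The convergence theorem of~\cite{R04} asks for approximations of the atoms with error of order $\Delta^n$. In the worst case these need order $\Delta^{-n(n-1)}$ boxes. We show that the square root of this number suffices, and that it is necessary.

More precisely, for degree $d$ and widths $\Delta_1,\dots,\Delta_n$, outermost first, the worst-case number of boxes is
\[ \Theta\bigl(d^n\,\Delta_2^{-1}\Delta_3^{-2}\cdots\Delta_n^{-(n-1)}\bigr). \]
The upper bound allows singular polynomials and arbitrary coefficients. The lower bound uses $n+1$ atoms and holds for all sufficiently narrow annotations that start in $[0,1/2]$. Both bounds extend to free variables. So the price of narrowing an annotation grows with the depth of its quantifier, and the outermost width of a sentence does not enter at all.

The saving comes from placing the error. An undetermined set of volume far above $\Delta^n$ is harmless if it is spread evenly over the values of the outer variables. A grid with mesh proportional to $\Delta^{n-i+1}$ in the $i$-th variable achieves this for every polynomial of bounded degree.

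We then vary the power of the solver, again for sentences with equal widths. If the atoms are regular and boxes must be verified by inclusion functions of order $r$, the worst-case exponent of $1/\Delta$ becomes $\sum_{j=1}^{n-1}\max(j,n/r)$. Thus first order guarantees no improvement on $n(n-1)$, and the full improvement needs order $n$. If the solver may use arbitrary convex sets, the exponent drops to $n(n-1)/4$ and no further. The upper bounds lose a logarithmic factor in the first case, and an arbitrarily small power of $1/\Delta$ in the second.

The paper is organized as follows. Section~\ref{sec:model} specifies the problem and gives a first hard example. Section~\ref{sec:thin} describes which sets may be left undetermined. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds for boxes. Section~\ref{sec:order} treats inclusion functions, and Section~\ref{sec:convex} convex sets. Section~\ref{sec:related} discusses related work, and Section~\ref{sec:concl} concludes.

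\section{Solving Constraints from Cells}\label{sec:model}

We fix $n\ge2$ and $0\le k\le n$. All variables range over $[0,1]$. We write $\mu$ for Lebesgue measure in any dimension, and regard $[0,1]^0$ as a point of measure $1$. A \emph{constraint} has the form
\[ \phi\;=\;Q_{k+1}x_{k+1}\cdots Q_nx_n\;\beta(x_1,\dots,x_n). \]
Here $\beta$ is a Boolean combination of at most $s$ \emph{atoms} $f=0$, $f\ge0$ or $f>0$, where the $f$ are real polynomials of degree at most $d$, and $d\ge1$. For $k=0$ we call $\phi$ a \emph{sentence}.

Each $Q_i$ is an existential or universal quantifier with an annotation $[\ql_i,\qu_i]$, where $0\le\ql_i<\qu_i<1$. A \emph{quantifier choice} picks one $q_i$ from each annotation, independently; in the terminology of~\cite{R04} our constraints are free. Under this choice $\exists x_i\,\chi$ is true iff the $x_i$ satisfying $\chi$ have measure greater than $q_i$, and $\forall$ abbreviates $\neg\exists\neg$.

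A \emph{cell} is a convex Borel subset of $[0,1]^n$. A \emph{box} is a cell that is a product of intervals.

\begin{definition}
A \emph{certificate} lists, for each atom, finitely many cells on which the atom is true and finitely many on which it is false. Cells may overlap. A \emph{completion} interprets each atom by a Borel set that contains its true cells and misses its false cells. A point $y\in[0,1]^k$ is \emph{determined} iff, for some quantifier choice, all completions give $\phi$ the same truth value at $y$.
\end{definition}

This is the notion of determination in~\cite{R04}, for atomic information that is given by cells. It allows every sound inference from the cells, but no further use of the polynomials. The actual meaning of the atoms is always a completion. We study the following problem.

\medskip\hrule\smallskip
\noindent\textsc{Given:} a constraint $\phi$ and $\eps\in(0,1]$, where $\eps=1$ if $k=0$.

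\noindent\textsc{Find:} a certificate for which the undetermined points have outer measure less than $\eps$.
\smallskip\hrule\medskip

\noindent We say that such a certificate \emph{solves} $\phi$. For a sentence this means that a truth value is determined.

Put $\Delta_i=\qu_i-\ql_i$ for $i>k$. If $k\ge1$, put $\Delta_k=\eps$ and $\Delta_i=1$ for $i<k$. Our bounds involve
\[ \tau_i=\Delta_i\Delta_{i+1}\cdots\Delta_n,\qquad
M=\frac1{\tau_2\cdots\tau_n}=\prod_{i=1}^n\Delta_i^{-(i-1)}. \]
The number $\tau_1=\eps\Delta_{k+1}\cdots\Delta_n$ is the error that the convergence theorem of~\cite{R04} permits for $\beta$. Implied constants depend only on $n$ and $s$ unless we say otherwise.

As an example, let $u_0=1$ and $u_i=4x_i+3u_{i-1}-3$, and consider
\[ \exists_{[0.1,\,0.2]}x_1\cdots\exists_{[0.1,\,0.2]}x_n\;[\,u_n\ge0\wedge u_n\le1\,]. \]
If $u_{i-1}\in[0,1]$, then $u_i\in[0,1]$ holds on a subinterval of $[0,1]$ of length $1/4$. So the sentence is true under every choice. By Fubini's theorem, a solving certificate must establish both atoms on a set of measure at least $10^{-n}$. In a box on which $u_n\ge0$, the points with $u_n\le1$ have $x_i$ within $1/(4\cdot3^{n-i})$ of the lower corner. Hence at least $0.4^n\,3^{n(n-1)/2}$ boxes are needed. For $n=10$ this exceeds $10^{17}$, although there are only two linear inequalities.

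\section{Thin Sets May Be Left Undetermined}\label{sec:thin}

We need a notion of smallness that follows the order of the quantifiers. The \emph{fiber} of a set $A\subseteq[0,1]^i$ over $y\in[0,1]^{i-1}$ is $\{x_i\mid(y,x_i)\in A\}$.

\begin{definition}
For a Borel set $E\subseteq[0,1]^n$ and $\gamma>0$, let $E^{(n)}=E$. For $i=n,\dots,k+1$, let $E^{(i-1)}$ consist of the points over which the fiber of $E^{(i)}$ has measure greater than $\gamma\Delta_i$. Put $\Pi_\gamma(E)=E^{(k)}$. The set $E$ is \emph{$\gamma$-thin} iff $\mu(\Pi_\gamma(E))\le\gamma\eps$.
\end{definition}

All these sets are Borel. Thinness is preserved when $E$ shrinks or $\gamma$ grows.

\begin{lemma}\label{lem:thin}
Let $E,E'\subseteq[0,1]^n$ be Borel sets.
\begin{enumerate}
\item[(a)] $\Pi_{\gamma+\gamma'}(E\cup E')\subseteq\Pi_\gamma(E)\cup\Pi_{\gamma'}(E')$. So the union of a $\gamma$-thin and a $\gamma'$-thin set is $(\gamma+\gamma')$-thin.
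\item[(b)] $\mu(E)\ge\gamma^{n-k}\Delta_{k+1}\cdots\Delta_n\,\mu(\Pi_\gamma(E))$. So null sets are $\gamma$-thin for all $\gamma$.
\item[(c)] Let $\gamma\le1$ and $1\le i\le n$. If all sections of $E$ obtained by fixing $x_1,\dots,x_{i-1}$ have measure at most $\gamma^n\tau_i$, then $E$ is $\gamma$-thin.
\item[(d)] Let $i>k$. If all fibers of a Borel set $A\subseteq[0,1]^i$ have measure at most $\gamma\Delta_i$, then $A\times[0,1]^{n-i}$ is $\gamma$-thin.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows by downward induction from the subadditivity of $\mu$, and (b) from Fubini's theorem. For (c), first let $i>k$. By Fubini's theorem, the section of $E$ over a point of $E^{(i-1)}$ has measure greater than $\gamma^{n-i+1}\tau_i$. So $E^{(i-1)}$ is empty, and so is $\Pi_\gamma(E)$. If $i\le k$, then $\mu(E)\le\gamma^n\tau_1$, and (b) gives $\mu(\Pi_\gamma(E))\le\gamma^k\eps\le\gamma\eps$. For (d), the set $E=A\times[0,1]^{n-i}$ has $E^{(i)}\subseteq A$, and hence $E^{(i-1)}=\emptyset$.
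\end{proof}

The \emph{residue} of a certificate is the set of points of $[0,1]^n$ that, for some atom, lie in none of the cells of that atom.

\begin{lemma}\label{lem:residue}
If the residue $U$ is $\gamma$-thin for some $\gamma<1$, then the certificate solves $\phi$.
\end{lemma}

\begin{proof}
Let $A$ be the solution set of $\beta$. In every completion the solution set of $\beta$ lies between $A_n^-=A\setminus U$ and $A_n^+=A\cup U$. Let the \emph{lenient} choice take $\ql_i$ for existential and $\qu_i$ for universal quantifiers, and let the \emph{strict} choice take the other endpoints. Apply $Q_{i+1}\cdots Q_n$ to $A_n^-$ under the lenient choice, and to $A_n^+$ under the strict one. Call the results $A_i^-$ and $A_i^+$. Quantifiers are monotonic, so all points outside $A_k^+\setminus A_k^-$ are determined.

Consider the fibers over a point of $A_{i-1}^+\setminus A_{i-1}^-$. If $Q_i$ is existential, that of $A_i^+$ has measure greater than $\qu_i$, and that of $A_i^-$ at most $\ql_i$. If $Q_i$ is universal, the complement of the former has measure at most $\ql_i$, and the complement of the latter more than $\qu_i$. In both cases the fiber of $A_i^+\setminus A_i^-$ has measure greater than $\Delta_i$. By induction, $A_k^+\setminus A_k^-\subseteq\Pi_1(U)\subseteq\Pi_\gamma(U)$, and this set has measure less than $\eps$.
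\end{proof}

\section{An Anisotropic Grid Suffices}\label{sec:upper}

We use the following bound of Milnor~\cite{Mil}: the zero set of a polynomial of degree at most $D\ge1$ in $\mathbb R^l$ has at most $(2D)^l$ connected components. We apply it to the coordinate flats of a grid, as in Vitushkin's covering estimates~\cite{YC}.

\begin{lemma}\label{lem:grid}
For every $\gamma\in(0,1]$ there is $\theta=\theta(n,\gamma)>0$ with the following property. Let $f\ne0$ have degree at most $D$, where $D\ge1$, and let $h_i\le\theta\tau_i/D$ be reciprocals of positive integers. Then there are $O(D/(h_2\cdots h_n))$ boxes with disjoint interiors, containing no zero of $f$, that cover $[0,1]^n$ except for a $\gamma$-thin set. For $i\ge2$ their $i$-th sides have length between $h_i/3$ and $h_i$.
\end{lemma}

\begin{proof}
Let $\theta=(\gamma/2^n)^n/(2\cdot6^n)$, so that $2Dh_i\le1$. Let $Z\subseteq\mathbb R^n$ be the zero set of $f$. Since $Z$ is null, we can choose shifts $o_i\in(h_i/3,2h_i/3)$ such that the grid $\prod_i(o_i+h_i\mathbb Z)$ misses $Z$. A \emph{tile} is a closed elementary box of this grid that meets $[0,1]^n$. It is \emph{bad} if it meets $Z$, and \emph{good} otherwise.

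For nonempty $S\subseteq\{1,\dots,n\}$, an \emph{$S$-flat} is obtained by fixing the coordinates outside $S$ to grid values. In each $S$-flat we choose one point from each component of its intersection with $Z$. We call these points \emph{$S$-marks}. There are at most $(2D)^{|S|}$ per flat.

Suppose that a closed box with grid points as corners meets $Z$. Let $H$ be a face of least dimension that meets $Z$, possibly the box itself. It is not a corner, so it spans an $S$-flat. Since $Z$ misses the relative boundary of $H$, a whole component of the intersection of $Z$ with this flat lies in $H$. Thus $H$ contains an $S$-mark.

\emph{The bad tiles form a thin set.} Let $E_S$ be the part of $[0,1]^n$ covered by tiles that contain an $S$-mark. Every bad tile contributes to some $E_S$. Fix the coordinates outside $S$. Tiles that meet the resulting slice touch at most $3^n$ of the $S$-flats, and each mark lies in at most $2^n$ tiles. With $i=\min S$, the slice of $E_S$ therefore has measure at most
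\[ 6^n\prod_{j\in S}(2Dh_j)\;\le\;6^n\cdot2Dh_i\;\le\;(\gamma/2^n)^n\,\tau_i. \]
Integration over the $x_j$ with $j>i$, $j\notin S$, gives the same bound for the sections with $x_1,\dots,x_{i-1}$ fixed. By Lemma~\ref{lem:thin}(c) and (a), the union of the $E_S$ is $\gamma$-thin.

\emph{The good tiles merge into few boxes.} A \emph{column} consists of all tiles with a given projection to $(x_2,\dots,x_n)$. In each column we merge every maximal run of good tiles, and intersect the result with $[0,1]^n$. The side lengths are as claimed. The number of boxes is at most the number of columns, which is $O(1/(h_2\cdots h_n))$, plus the number of \emph{gaps}. Here a gap is a maximal run of bad tiles between two good ones.

The two end faces of a gap belong to good tiles and so miss $Z$. Hence a face of least dimension that meets $Z$ extends in direction $x_1$, and the gap contains an $S$-mark with $1\in S$. Each mark lies in at most $2^n$ gaps. For $1\in S$, the number of $S$-marks in tiles is
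\[ O\Bigl(D^{|S|}\prod_{j\notin S}h_j^{-1}\Bigr)=O\bigl(D/(h_2\cdots h_n)\bigr), \]
because $D\le1/h_j$ for all $j$.
\end{proof}

\begin{theorem}\label{thm:upper}
Every constraint is solved by a certificate of $O(d^nM)$ boxes.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:grid} to the product of the nonzero polynomials of the atoms, with $\gamma=1/2$, $D=sd$ and $1/h_i=\lceil D/(\theta\tau_i)\rceil$. Every atom has constant truth value on each of the resulting boxes. Now use Lemma~\ref{lem:residue}.
\end{proof}

The construction does not have to compute the marks. A random shift works with probability one, and the boxes of a column can be read off from the projection of its part of $Z$ to the first axis. For fixed $n$, $s$ and $d$, this amounts to $O(M)$ elimination problems, each with a bounded number of polynomials of bounded degree.

\section{The Grid is Optimal}\label{sec:lower}

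For a polynomial $f\ne0$ and given annotations, let
\[ \phi_f\;=\;\exists x_{k+1}\cdots\exists x_n\;\Bigl[\,f=0\;\vee\;\bigvee_{i>k}x_i\le\ql_i\,\Bigr]. \]
Disjuncts with $\ql_i=0$ may be omitted. The following partial converse of Lemma~\ref{lem:residue} is the source of all remaining lower bounds.

\begin{lemma}\label{lem:cover}
Let $P\subseteq[0,1]^n$ be a Borel set on which $f\ge0$ and $x_i>\ql_i$ for all $i>k$. Assume that $\mu(\Pi_2(P))\ge2\eps$ if $k\ge1$, and that $\Pi_2(P)\ne\emptyset$ if $k=0$. Then, in every certificate that solves $\phi_f$, the false cells of $f=0$ on which $f>0$ cover a part of $P$ of measure at least $\tau_1$.
\end{lemma}

\begin{proof}
Let $\chi_i$ be the subformula that remains after removing the quantifiers up to $x_i$, so $\chi_k=\phi_f$. First give the atoms their actual meaning, and choose $q_i=\ql_i$. By downward induction and Fubini's theorem, $\chi_i$ is false at almost all points that satisfy $x_j>\ql_j$ for $k<j\le i$. Larger thresholds preserve falsity. So at almost every point $\phi_f$ is false under all choices.

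Now let $V$ be the union of the false cells of $f=0$. Consider the completion that interprets this atom by the complement of $V$ and leaves the others unchanged. Let $E=P\setminus V$, and form the sets $E^{(i)}$ with $\gamma=1$. We claim that $\chi_i$ is true on $E^{(i)}$ under all choices. This is clear for $i=n$. Over a point of $E^{(i-1)}$, the formula $\chi_i$ holds for $x_i<\ql_i$. By induction it also holds on a subset of $(\ql_i,1]$ of measure greater than $\Delta_i$. The total exceeds $\qu_i$, which proves the claim.

Thus almost no point of $\Pi_1(P\setminus V)$ is determined, and this set has measure less than $\eps$. For $k=0$ it is empty. Lemma~\ref{lem:thin}(a) gives $\mu(\Pi_1(P\cap V))\ge\eps$, and Lemma~\ref{lem:thin}(b) gives $\mu(P\cap V)\ge\tau_1$. Finally, cells are connected, so $f>0$ on every false cell that meets $P$.
\end{proof}

Next we generalize the example of Section~\ref{sec:model}. We call the annotations and $\eps$ \emph{narrow} iff $\ql_i\le1/2$ for all $i>k$ and $\Delta_i\le72^{-n-1}$ for all $i\ge\max(k,1)$. In this case put
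\[ \lambda_i=\tfrac14\quad(i<k),\qquad\lambda_k=72^k\eps\quad(\text{if }k\ge1),\qquad\lambda_i=54\Delta_i\quad(i>k). \]
Then $\lambda_i\le1/4$ and $\lambda_i=\Theta(\Delta_i)$. Let $\psi$ be a univariate polynomial such that
\begin{equation}\label{eq:psi}
\mu\{x\in(\tfrac12,1]\mid\psi(x)\in J\}\ge\mu(J)/18\quad\text{for all intervals }J\subseteq[0,1].
\end{equation}
Define polynomials $u_i$ in $x_1,\dots,x_i$ by $u_0=1$ and
\[ \psi(x_i)=\lambda_iu_i+(1-\lambda_i)(1-u_{i-1}). \]
Then $u=u_n$ has the form
\[ u=\text{const}+\sum_{i=1}^nc_i\psi(x_i),\qquad c_i=\frac1{\lambda_i}\prod_{j>i}\frac{1-\lambda_j}{\lambda_j}=\Theta(1/\tau_i), \]
with $c_n\ge4$ and $c_i\ge3c_{i+1}$. Let $P_i$ be the set of points of $(1/2,1]^i$ at which $u_1,\dots,u_i\in[0,1]$, and let $P=P_n$.

If $u_{i-1}\in[0,1]$, then $u_i\in[0,1]$ iff $\psi(x_i)$ lies in a certain subinterval of $[0,1]$ of length $\lambda_i$. So all $\psi(x_i)$ lie in $[0,1]$ on $P$, and every fiber of $P_i$ over $P_{i-1}$ has measure at least $\lambda_i/18$. For $i>k$ this is $3\Delta_i$, whence $\Pi_2(P)=P_k$. For $k\ge1$ we also get $\mu(P_k)\ge4\eps$. Therefore Lemma~\ref{lem:cover} applies to $u$ and $P$.

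\begin{theorem}\label{thm:lower}
For all narrow annotations and $\eps$, and every $d\ge1$, there is a constraint with these annotations and at most $n+1$ atoms of degree at most $d$ for which every solving certificate of boxes has $\Omega(d^nM)$ boxes.
\end{theorem}

\begin{proof}
For $d<6$ let $m=1$ and $\psi(x)=2x-1$. Otherwise let $m=6\lfloor d/6\rfloor$ and $\psi(x)=1/2+T_m(2x-1)$, where $T_m$ is the Chebyshev polynomial. In the second case, writing $2x-1=\cos\omega$, we have
\[ \psi=\tfrac12+\cos m\omega,\qquad|\psi'|=2m\,|\sin m\omega|/\sin\omega. \]
On $[1/2,3/4]$ there are $m/6$ monotonic branches with range $[-1/2,3/2]$, and $|\psi'|\le3m$. So~\eqref{eq:psi} holds in both cases. Moreover, in both cases $|\psi'(x)|\ge m$ whenever $x$ and $\psi(x)$ lie in $[0,1]$, and every local minimum in $(0,1)$ has value $-1/2$.

We take the constraint $\phi_u$. Let $B=I_1\times\dots\times I_n$ be a box on which $u>0$, and let $x\in B\cap P$. We have $u(x)\le1$, and $u$ stays positive when $x_i$ moves within $I_i$. Hence
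\[ 0\le\psi(x_i)-\inf_{I_i}\psi\le1/c_i\le1/4. \]
In particular $\inf_{I_i}\psi\ge-1/4$. So $\psi$ has no local minimum inside $I_i$, and $I_i$ consists of at most two intervals of monotonicity. The displayed inequality confines $\psi(x_i)$ to a subinterval of $[0,1]$ of length at most $1/c_i$. Therefore
\begin{equation}\label{eq:proj}
\mu\{x_i\mid x\in B\cap P\}\le\frac2{mc_i}\qquad(1\le i\le n).
\end{equation}
It follows that $\mu(B\cap P)=O(\tau_1/(d^nM))$. By Lemma~\ref{lem:cover}, such boxes must cover measure $\tau_1$ of $P$.
\end{proof}

For $k=n$ the two theorems give the familiar cost $\Theta(d^n\eps^{-(n-1)})$ of approximating a quantifier-free constraint with error $\eps$. Setting $\eps=\Delta^n$ gives the exponent $n(n-1)$ quoted in the introduction.

The coefficients of $u$ depend on the annotations. A user, however, tunes the annotations of one fixed formula. This does not lower the supremum of the exponents.

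\begin{theorem}\label{thm:fixed}
For $m\ge1$ let $f=x_1-x_2^m-\sum_{i=3}^nx_2^{(i-1)m}x_i$. As $\Delta\to0$, solving $\exists_{[0,\Delta]}x_1\cdots\exists_{[0,\Delta]}x_n\,[f=0]$ by boxes requires $\Omega(\Delta^{-e})$ of them, where
\[ e=\frac{n(n-1)}2-\frac{n(n+1)}{2(m+1)} \]
and the implied constant depends on $n$ and $m$.
\end{theorem}

\begin{proof}
Write $z=x_2^m$. For $z>0$ let $v_2=(x_1-z)/z^2$ and $v_i=(v_{i-1}-x_i)/z$ for $i\ge3$, so that $f=z^nv_n$. For $0<\zeta\le1/4$, define a new set $P$ by
\[ \zeta\le x_1\le2\zeta,\qquad x_2>0,\qquad v_2,\dots,v_n\in[1/2,1]. \]
On $P$ we have $\zeta/2\le z<2\zeta$ and $0<f\le(2\zeta)^n$, and all coordinates lie in $(0,1)$.

Given $x_1$, we have $|dz/dv_2|=z^2/(1+2zv_2)\ge\zeta^2/8$. So $z$ ranges over an interval of length $\Omega(\zeta^2)$, and $x_2$ over one of length $\Omega(\zeta^{1+1/m})$. Given the earlier coordinates, $x_i=v_{i-1}-zv_i$ ranges over an interval of length $z/2$ for $i\ge3$. Thus a suitable $\zeta=\Theta(\Delta^{m/(m+1)})$ makes $\zeta$ and all these lengths exceed $2\Delta$, and Lemma~\ref{lem:cover} applies.

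Let $f>0$ on a box $B$, and let $x,x'\in B\cap P$. The polynomial $f$ is monotonic in each variable. So exchanging the $i$-th coordinates of $x$ and $x'$ lowers $f$ at one of the two points, by at most $(2\zeta)^n$. Along this move $|\partial_if|\ge(\zeta/2)^{i-1}$. Hence $|x_i-x_i'|=O(\zeta^{n-i+1})$ and $\mu(B\cap P)=O(\zeta^{n(n+1)/2})$. Covering measure $\Delta^n$ therefore takes $\Omega(\Delta^{-e})$ boxes.
\end{proof}

\section{Inclusion Functions of a Given Order}\label{sec:order}

So far we have accepted every box on which an atom has constant truth value. Interval arithmetic recognizes only some of these, because it overestimates ranges. Fix $\kappa\ge3$ and $r\ge1$, and let $w(B)$ be the length of the longest side of a box $B$.

\begin{definition}
An \emph{inclusion function of order $r$} for $f$ assigns to each box $B$ an interval $[f](B)$ with
\[ f(B)\subseteq[f](B)\subseteq f(B)+[-\kappa\,w(B)^r,\kappa\,w(B)^r]. \]
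It \emph{verifies} $B$ iff $0\notin[f](B)$. An atom with polynomial $f$ is \emph{regular} iff, on $[0,1]^n$, $f$ is $\kappa$-Lipschitz for the maximum norm and $\mu\{|f|\le t\}\le\kappa t$ for all $t>0$.
\end{definition}

A polynomial whose gradient does not vanish at its zeros in the cube is regular for some $\kappa$. Let
\[ M_r=\prod_{i=2}^n\max\bigl(\tau_i^{-1},\tau_1^{-1/r}\bigr). \]

\begin{theorem}\label{thm:order}
For every constraint with regular atoms, and all inclusion functions of order $r$, there is a solving certificate of $O(M_r\log(2/\tau_1))$ verified boxes. Here the constant also depends on $d$ and $\kappa$. Conversely, for all narrow annotations and $\eps$, there are a constraint with at most $n+1$ regular linear atoms and inclusion functions of order $r$ for which $\Omega(M_r)$ verified boxes are necessary.
\end{theorem}

\begin{proof}
Put $\gamma=1/(3s)$, $\sigma=\gamma^n\tau_1/\kappa$ and $\ell_0=(\sigma/\kappa)^{1/r}$. We treat the polynomial $f$ of each atom separately. The set $\{|f|\le\sigma\}$ has measure at most $\gamma^n\tau_1<1$. So it is $\gamma$-thin by Lemma~\ref{lem:thin}(c), and $f^2-\sigma^2\ne0$. Apply Lemma~\ref{lem:grid} to $f^2-\sigma^2$, with $D=2d$ and the largest admissible $h_i\le\ell_0$. Then $1/(h_2\cdots h_n)=O(M_r)$. Keep the boxes on which $|f|>\sigma$, and bisect them in direction $x_1$ until all pieces are verified.

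An unverified piece $B$ contains a point with $\sigma<|f|\le\kappa\,w(B)^r$. So $w(B)>\ell_0$, its first side is the longest, and $|f|\le2\kappa\,w(B)$ throughout $B$. The unverified pieces with $\ell/2<w(B)\le\ell$ have disjoint interiors, and each has measure $\Omega(\ell h_2\cdots h_n)$. They lie in a set of measure at most $2\kappa^2\ell$. Hence there are $O(M_r)$ of them for each of $O(\log(2/\tau_1))$ dyadic values of $\ell$. This bounds the number of bisections. Each atom contributes a $2\gamma$-thin set to the residue, so Lemma~\ref{lem:residue} applies.

For the converse, use the construction preceding Theorem~\ref{thm:lower} with $\psi(x)=2x-1$, and take $\phi_f$ with $f=u/c_1$. Its atoms are regular, since $\partial_1f=2$ and $\sum_i|\partial_if|\le3$. Let $[f](B)=f(B)+[-w(B)^r,w(B)^r]$, and likewise for the other atoms. On $P$ we have $0\le f\le1/c_1$. So a box that is verified for $f$ and meets $P$ has $w(B)\le c_1^{-1/r}$. Together with~\eqref{eq:proj} this gives
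\[ \mu(B\cap P)\le\frac2{c_1}\prod_{i=2}^n\min\bigl(2/c_i,\,c_1^{-1/r}\bigr)=O(\tau_1/M_r), \]
and Lemma~\ref{lem:cover} finishes the proof.
\end{proof}

For sentences with equal widths, the exponent of $1/\Delta$ in $M_r$ is $\sum_{j=1}^{n-1}\max(j,n/r)$. It decreases strictly until $r=n$. For example, with six quantifiers the orders $1$, $2$, $3$ and $6$ give the exponents $30$, $18$, $16$ and $15$.

\section{Convex Cells Halve the Exponent}\label{sec:convex}

Our linear examples become easy if the solver may use slanted cells. We now show that the worst-case exponent nevertheless remains quadratic in $n$, and we determine it.

\begin{theorem}\label{thm:convlower}
For all narrow annotations and $\eps$ there is a constraint with at most $n+1$ atoms of degree at most $2$ for which every solving certificate has $\Omega(\sqrt M)$ cells.
\end{theorem}

\begin{proof}
Use the construction preceding Theorem~\ref{thm:lower} with $\psi(x)=2x^2-1$, which satisfies~\eqref{eq:psi}. Let $u>0$ on a cell $K$. For $x,x'\in K\cap P$ the midpoint lies in $K$, and so
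\[ \sum_ic_i(x_i-x_i')^2=u(x)+u(x')-2u\bigl(\tfrac{x+x'}2\bigr)\le2. \]
Thus $x_i$ varies by $O(\sqrt{\tau_i})$ on $K\cap P$. Since $\partial_1u\ge2c_1$ for $x_1\ge1/2$, lines in direction $x_1$ meet $P$ in measure $O(\tau_1)$. Hence $\mu(K\cap P)=O(\tau_1/\sqrt M)$, and Lemma~\ref{lem:cover} applies.
\end{proof}

For the upper bound we restrict ourselves to sentences with equal widths $\Delta$. We need the Yomdin--Gromov lemma in the cellular form of Binyamini and Novikov~\cite{BN}. The \emph{complexity} of a semialgebraic set or map bounds the dimensions and the number and degrees of the defining polynomials, but not their coefficients. We omit charts of lower dimension.

\begin{fact}
Let $X\subseteq[0,1]^p$ and $F:X\to[0,1]^2$ be semialgebraic, and let $R\ge1$. Up to a null set, $X$ is covered by the images of finitely many semialgebraic \emph{charts} $\Phi:(0,1)^p\to X$ with the following properties. Each $\Phi_i$ depends only on $t_1,\dots,t_i$ and is strictly increasing in $t_i$. The maps $\Phi$ and $F\circ\Phi$ are $C^R$. Their derivatives up to order $R$, the number of charts, and the complexity of the charts are bounded in terms of $R$ and the complexity of $X$ and $F$.
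\end{fact}

Put $p=n-1$, fix an integer $R\ge3$, and let $\rho=\Delta^{1/(R-1)}$, so that $\rho^R=\rho\Delta$. From now on constants also depend on $R$ and on the complexity of the sets involved, and $\Delta$ is small in terms of these constants. We say that $X$ has \emph{profile} $(W_1,\dots,W_p)$ iff, for each $i$, all fibers of its projection to the first $i$ coordinates have measure at most $W_i$. We first linearize a chart where its diagonal derivatives are not much smaller than the profile.

\begin{lemma}\label{lem:chart}
Let $X$ have profile $W$, with all $W_i>\rho\Delta$. Let $\Phi$ be a chart for $X$ and $F$, and let
\[ G=\{t\in[\rho\Delta,1-\rho\Delta]^p\mid\partial_i\Phi_i(t)\ge\rho W_i\text{ for all }i\}. \]
Then $\Phi(G)$ is covered by $O(\Delta^{-n(n-1)/4}\rho^{-2n^2})$ parallelotopes contained in $X$. On each of them both components of $F$ differ from affine functions by less than $\rho\Delta$.
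\end{lemma}

\begin{proof}
The function $g(t)=\Phi_i(t_1,\dots,t_i)-\Phi_i(t_1,\dots,t_{i-1},1/2)$ satisfies $|g|\le W_i$. Every point $t$ is a corner of a cube of side $\rho$ inside $(0,1)^p$. On this cube $g$ differs by $O(\rho^R)=O(W_i)$ from its Taylor polynomial of degree $R-1$ at $t$. So this polynomial is $O(W_i)$ on the cube. By rescaling and the equivalence of norms on polynomials of bounded degree, its quadratic coefficients are $O(\rho^{-2}W_i)$. Hence
\begin{equation}\label{eq:second}
\partial_j\partial_i\Phi_i=O(\rho^{-2}W_i)\qquad(j\le i).
\end{equation}

For $1\le j\le p$ put $e_j=(\rho^3\Delta)^{n-j}$ and $h_j=\rho^2\sqrt{e_j}$. Both sequences increase, $e_j\le h_j$, and $2e_j<\rho\Delta$. Since $W_i>\rho\Delta$, we also have
\begin{equation}\label{eq:scales}
h_j^2\le e_j\le\rho^2W_ie_i\quad(j<i),\qquad\rho^{-2}W_ih_i^2=\rho^2W_ie_i.
\end{equation}
Divide $[\rho\Delta,1-\rho\Delta]^p$ into $O(1/(h_1\cdots h_p))$ closed boxes with $j$-th sides at most $h_j$. This number is within the claimed bound. Let $T$ be one of them that contains a point $t^0\in G$. Extend $T$ on both sides in each direction $j$ by $e_j$ to get $T^+$, and by $2e_j$ to get $T^{++}\subseteq(0,1)^p$. Let $L$ be the first-order Taylor polynomial of $\Phi$ at $t^0$. It is an invertible triangular affine map. We claim that $L(T^+)$ is a suitable parallelotope that covers $\Phi(T)$.

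By Taylor's theorem, \eqref{eq:second} and~\eqref{eq:scales}, we have $\Phi_i-L_i=O(\rho^2W_ie_i)$ on $T^{++}$. If $t\in T^{++}$ and $|t_j-t_j'|\le e_j$ for all $j<i$, then~\eqref{eq:scales} further gives
\[ \Phi_i(t)-L_i(t')=\partial_i\Phi_i(t^0)\,(t_i-t_i')+O(\rho^2W_ie_i). \]
Since $\partial_i\Phi_i(t^0)\ge\rho W_i$, this has the sign of $t_i-t_i'$ when $|t_i-t_i'|=e_i$. It involves only the first $i$ coordinates of $t$ and $t'$. So the intermediate value theorem, applied for $i=1,\dots,p$ in turn, solves
\[ \Phi(t)=L(t'),\qquad|t_j-t_j'|\le e_j\quad(1\le j\le p), \]
both for $t'$ when $t\in T$ is given and for $t$ when $t'\in T^+$ is given. Thus
\[ \Phi(T)\subseteq L(T^+)\subseteq\Phi(T^{++})\subseteq X. \]
Finally, let $\Lambda$ be the first-order Taylor polynomial of $F\circ\Phi$ at $t^0$. For $t'\in T^+$ and the corresponding $t$,
\[ F(L(t'))=F(\Phi(t))=\Lambda(t)+O(h_p^2)=\Lambda(t')+O(\rho^3\Delta). \]
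So $\Lambda\circ L^{-1}$ is the required affine approximation.
\end{proof}

The rest of a chart is either thin or has a smaller profile, which allows a recursion of bounded depth.

\begin{theorem}\label{thm:convupper}
Let $\eta>0$. Every sentence whose annotations all have width $\Delta$ is solved by a certificate of $O(\Delta^{-n(n-1)/4-\eta})$ convex polytopes with at most $2n$ facets each. The constant depends on $n$, $s$, $d$ and $\eta$.
\end{theorem}

\begin{proof}
Choose $R\ge3$ with $2n^2/(R-1)\le\eta$. We construct a certificate with $O(\rho)$-thin residue. For small $\Delta$ this suffices by Lemma~\ref{lem:residue}. The remaining $\Delta$ follow, because a thin set stays thin when $\Delta$ grows.

By cylindrical algebraic decomposition~\cite{BPR}, the cube is, up to a null set, a union of $O(1)$ bands
\[ \{(y,x_n)\mid y\in X_0,\ a(y)<x_n<b(y)\} \]
on which all atoms have constant truth values. Here $X_0$ and $F=(a,b):X_0\to[0,1]^2$ are semialgebraic of complexity $O(1)$. Fix one band. In this proof we call $X\subseteq X_0$ thin if $X\times[0,1]$ is.

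We process pairs of a set $X$ and a profile $W$, starting with $X_0$ and $(1,\dots,1)$. If some $W_i\le\rho\Delta$, we discard $X$; it is $\rho$-thin by Lemma~\ref{lem:thin}(d). Otherwise we take charts for $X$ and $F$, discard the null set they miss, and apply Lemma~\ref{lem:chart} to each chart $\Phi$. What remains of the image of $\Phi$ lies in the sets
\[ Y_i=\Phi\{t\mid t_i\notin[\rho\Delta,1-\rho\Delta]\},\qquad X_i=\Phi\{t\mid\partial_i\Phi_i(t)<\rho W_i\}, \]
for $1\le i\le p$. The first $i-1$ coordinates of $\Phi(t)$ determine $t_1,\dots,t_{i-1}$. So we can measure the fibers of the projections of $Y_i$ and $X_i$ to the first $i$ coordinates by integrating $\partial_i\Phi_i$ over $t_i$. For $Y_i$ we get $O(\rho\Delta)$. Thus $Y_i$ is $O(\rho)$-thin, and we discard it. For $X_i$ we get at most $\rho W_i$. Since $X_i\subseteq X$, it has the profile $W$ with $W_i$ replaced by $\rho W_i$, and we process this pair in turn.

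Because $\rho^R=\rho\Delta$, the recursion has depth at most $pR$. The numbers $\rho W_i$ enter the definitions only as coefficients. Hence $O(1)$ sets and charts occur in total, all of complexity $O(1)$. We obtain $O(\Delta^{-n(n-1)/4-\eta})$ parallelotopes that cover $X_0$ except for an $O(\rho)$-thin set.

For each such parallelotope $K$, let $\tilde a$ and $\tilde b$ be the affine approximations of $a$ and $b$ on $K$, and take the cell
\[ \{(y,x_n)\mid y\in K,\ \tilde a(y)+\rho\Delta\le x_n\le\tilde b(y)-\rho\Delta\}. \]
It lies in the band and has at most $2n$ facets. Uncovered points of the band that lie over some parallelotope satisfy $|x_n-a(y)|\le2\rho\Delta$ or $|x_n-b(y)|\le2\rho\Delta$. By Lemma~\ref{lem:thin}(d) they form a $4\rho$-thin set. Summing over the bands with Lemma~\ref{lem:thin}(a), we see that the residue is $O(\rho)$-thin.
\end{proof}

Since $\sqrt M=\Delta^{-n(n-1)/4}$ for these sentences, Theorems~\ref{thm:convlower} and~\ref{thm:convupper} give the same exponent.

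\section{Related Work}\label{sec:related}

The closest work is~\cite{R04}, from which we take the language and the notion of determination. Lemmas~\ref{lem:thin}(b) and~\ref{lem:residue} are its convergence argument, except that we keep the fibers instead of passing to the total volume. Box-based solvers for quantified constraints appear in~\cite{R02,R06}, and for quantifier-free ones in~\cite{JW}. We know of no earlier tight bound on the number of cells for nested approximate quantifiers. The $\delta$-decision problem of Gao, Avigad and Clarke~\cite{GAC} relaxes the atoms instead of the quantifiers, and is analyzed in terms of complexity classes.

The influence of the order of an inclusion function on the number of boxes is known from the cluster problem in global optimization~\cite{DK,WSB}. There, second order is the critical one at a nondegenerate minimum. In Theorem~\ref{thm:order}, for sentences with equal widths, the critical order is the number of quantifiers.

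Counting the grid boxes that meet a variety through components in coordinate flats goes back to Vitushkin; see~\cite{YC,Won}. We add the choice of mesh, the sorting of bad tiles by the first direction of their flat, and the count of merged boxes. The square root gained by convex cells is familiar from the approximation of convex bodies by polytopes~\cite{Dud}, and the midpoint argument in Theorem~\ref{thm:convlower} is the usual one for curved shells. Subdividing charts and replacing them by Taylor polynomials is Yomdin's method~\cite{Yom}. Our use of it relies on the triangular form of the charts in~\cite{BN}, which matches the order of the quantifiers.

\section{Conclusion}\label{sec:concl}

For prenex polynomial sentences over the unit cube with independent thresholds, we have found the worst-case price of narrow annotations: halving the width of the $i$-th one multiplies the bound on the number of boxes by $2^{i-1}$. For a fixed sum $\Delta_2+\dots+\Delta_n$, this bound is smallest when $\Delta_i$ is proportional to $i-1$. Inner quantifiers should therefore get the widest annotations.

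The lower bounds concern solvers that reason from cells. They do not apply to symbolic methods, and the one in Theorem~\ref{thm:order} concerns the worst inclusion function of each order. We leave open whether $O(\sqrt M)$ convex cells suffice for fixed degree, without the loss $\Delta^{-\eta}$ and for unequal widths and free variables.

\end{document}
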